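# Static and Dynamic Symmetry Handling for Binary Programs: Exponential Separations between Presolving and Orbital Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jäger and Pfetsch asked whether removing symmetry in presolving is advantageous compared with handling it during the search. We show that, for LP-based branch-and-bound with variable branching and without general cutting planes, either approach can be exponentially better than the other. Our main result holds for arbitrary choices of orbit representatives. We construct groups on $n$ variables with the following property. For any family of $2^{\mathrm{poly}(n)}$ such choices, some set cover instance with this group has an orbital branching tree of polynomial size, whereas every choice in the family requires $2^{\Omega(n^{1/4})}$ nodes. This holds even if the exact convex hull of the representatives is available at every node. The family may contain all lexicographic orders and all systems with a fixed polynomial number of symmetry handling inequalities in the original variables. The same bound holds after iterated Schreier-Sims presolving with the best leaders.

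Moreover, no polynomial-time presolver of any kind, followed by plain branch-and-bound, can match the smallest orbital branching trees, unless $k$-bit Blum integers can be factored in randomized time $2^{O(k^\varepsilon)}$ for every $\varepsilon>0$. In the opposite direction, we give set cover and stable set instances that one round of Schreier-Sims presolving solves at the root, while methods that only discard symmetric copies of points need $2^{\Omega(n)}$ nodes.

**Keywords:** symmetry handling, orbital branching, Schreier-Sims table, set covering, tree size

## 1 Introduction

There are two main ways to exploit the symmetry of an integer program. *Static* methods decide before the search which points of each orbit are kept. Examples are fundamental domains [10], orbitopes [17], symretopes [15] and Schreier-Sims table (SST) cuts [19, 28]. *Dynamic* methods, such as isomorphism pruning [20] and orbital branching [23], let this decision depend on the branch. A computational comparison can be found in [25].

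Jäger and Pfetsch [16] turned SST-cuts into a presolving routine that preserves the problem class and can be repeated until the symmetry group is trivial. Iterated symmetry breaking has also been successful for SAT [2]. They proved that, for a fixed branching order compatible with the cuts and with dominance fixing, the tree after one round is a minor of the orbital branching tree. Their experiments, however, favor orbital branching for stable sets and presolving for set covering. As a main question, they leave open how presolving compares with dynamic methods when branching is unrestricted.

Little is known about this question in theory. In constraint programming, Walsh [32] showed that static constraints can be exponentially faster than one particular dynamic method for value symmetries. We are not aware of a superpolynomial separation in the other direction. The known obstacles to static methods concern the difficulty of describing a complete set of representatives, see [1]. They leave open whether a good set of representatives, given for free, would make dynamic methods unnecessary.

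In Section 3 we show that it would not. For every constant $\kappa\ge1$, we construct groups on $n$ variables for which any family of at most $2^{n^\kappa}$ sets of representatives fails on one common set cover instance (Theorem 3.6). Orbital branching solves this instance with $O(n^{\kappa+1})$ nodes. With any set from the family, variable branching needs $2^{\Omega(n^{1/4})}$ nodes, even with exact convex hulls and conflict analysis. This covers every static method in the original variables that looks only at the group, regardless of its running time. It also covers the lexicographic order and the SST leaders that are best for the instance. For lexicographic methods, we obtain a separation even against branching on general disjunctions (Section 3.4).

A general presolver may inspect the instance, add variables and rewrite the problem. In Section 4 we show that, under the above assumption on factoring, no polynomial-time presolver of this kind lets plain branch-and-bound match the smallest orbital branching trees. The reason is that the choice of branching variables, or of SST leaders, can encode an arbitrary extended Frege proof.

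In Section 5 we prove the reverse separation. One round of SST-presolving can close the root node of instances on which variable branching needs $2^{\Omega(n)}$ nodes, with any static or dynamic method that only discards symmetric copies. Hence, in terms of smallest trees, presolving and orbital branching are exponentially incomparable.

## 2 Preliminaries

We mostly consider set cover problems

$$\min\Big\{c^\top x : \sum_{\sigma\in\rho}x_\sigma\ge 1 \text{ for all rows } \rho,\ x\in\{0,1\}^n\Big\}$$

with positive integer costs, where a row is a set of columns. A *symmetry* is a permutation of the columns that preserves the costs and the set of rows. Given an integer $K$, the task is to prove that no cover has cost at most $K$. Let $Q$ be the set of points of the LP relaxation with $c^\top x\le K$. In our separations the optimal value is $K+1$, so this task is the proof of optimality.

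*Orbital branching* chooses a column $\ell$ at each node. Let $O$ be its orbit under the pointwise stabilizer of the columns that have been branched to 1. The first child has $x_\ell=1$, and the second has $x_f=0$ for all $f\in O$. A node is *closed* if no point of $Q$ satisfies its fixings. Our upper bounds also hold with setwise stabilizers.

### 2.1 SST-Presolving

The SST algorithm repeatedly selects a *leader* $\ell$ whose orbit under the pointwise stabilizer of the previous leaders is non-trivial. The other members of this orbit are the *followers* of $\ell$. It stops when the stabilizer is trivial. For set covering, one round of presolving consists of the following steps [16, Section 4.3].

1. *Merging.* Certain pairs of columns are merged. We only need the following necessary condition: replacing either column by the other in any row yields a set that contains a row.
2. The symmetry group, leaders and followers are computed.
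3. *Fixation.* A column is fixed to 1 if it and its followers together contain a row.
4. *Addition.* For each leader $\ell$, each of its followers $f$ and each row $\rho\ni f$, the row $(\rho\setminus\{f\})\cup\{\ell\}$ is added.

Fixed columns and the rows they cover are removed, and $K$ is reduced by the cost of these columns.

### 2.2 A Model of Static Symmetry Handling

A *representative set* for a group $\Gamma\le\mathcal S_n$ is a set $R\subseteq\{0,1\}^n$ that meets every $\Gamma$-orbit. A *subcube* is a subset of $\{0,1\}^n$ obtained by fixing some coordinates. The empty set also counts as a subcube.

**Definition 2.1.** Let $R\subseteq\{0,1\}^n$. A subcube $\lambda$ is *$R$-closed* if $\operatorname{conv}(R\cap\lambda)\cap Q=\emptyset$. An *$R$-proof* is a sequence of subcubes, ending with $\{0,1\}^n$, in which every member is $R$-closed or is contained in the union of two earlier members. Its *size* is its length. It is *plain* if $R=\{0,1\}^n$.

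A variable branching tree that uses inequalities valid for $R$ is an $R$-proof when listed from the leaves to the root. The definition grants every inequality that is locally valid for $R$, and hence complete propagation, at no cost. Since members can be reused, it also allows conflict clauses to be derived by resolution. It does not allow branching on auxiliary variables or general cutting planes.

### 2.3 Formulas as Set Cover Instances

For a CNF formula $\Phi$, the instance $\mathrm{SC}(\Phi)$ has one column per literal. Its rows are the clauses and the *pair rows* $\{\ell,\bar\ell\}$. Both literals of a variable have the same cost, and $K$ is the sum of these costs over the variables.

Every point of $Q$ then satisfies $x_\ell+x_{\bar\ell}=1$. Thus $Q$ can be identified with the usual LP relaxation $P(\Phi)$ of the clauses, and the covers of cost at most $K$ are the satisfying assignments. We identify a truth assignment with the incidence vector of its true literals. The following facts are standard, see [6].

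**Lemma 2.2.** *Let $\Phi$ have $N$ variables.*

*(a) A partial assignment extends to a point of $P(\Phi)$ if and only if unit propagation finds no conflict.*

*(b) Consider a sequence of $S$ subcubes of $\{0,1\}^N$, ending with the whole cube. Suppose that each member has a convex hull disjoint from $P(\Phi)$ or lies in the union of two earlier members. Then $\Phi$ has a resolution refutation with at most $NS$ steps.*

*Proof.* (a) Every propagated value is forced in the LP. If propagation ends without conflict, each clause that is not yet satisfied has two free literals, and we set all free variables to $\frac12$.

(b) For each non-empty member $\lambda$ we derive a clause that is false on all of $\lambda$. In the first case, (a) gives a conflict. We resolve the falsified clause with the reasons of the propagations in reverse order, which takes at most $N$ steps. In the second case, the at most two clauses of the earlier members have no common solution in $\lambda$. So one of them is false on $\lambda$, or they reduce to complementary literals on $\lambda$ and we take their resolvent. The last clause is empty. $\square$

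## 3 Lower Bounds for Static Symmetry Handling

We let one group act simultaneously on many copies of the variables of a hard formula. Selector variables decide on which copies the formula is imposed. A dynamic method reads the selector first and then spends the symmetry on the right copies. We show that a static method gives no help for most choices of copies.

### 3.1 Blind Spots of Dense Sets

Fix $N\ge1$ and let

$$d:=3N+1,\qquad M:=4dN(N+1),\qquad \Omega:=[N]\times[M].$$

A *pointer* $\alpha\in[M]^N$ selects the coordinates $(e,\alpha_e)$ for $e\in[N]$. For $z\in\{0,1\}^\Omega$, let $z_\alpha\in\{0,1\}^N$ be the vector of selected entries. Let $\varphi(z,\alpha)$ be the subcube of the points that agree with $z$ on all other coordinates.

**Definition 3.1.** A pointer $\alpha$ is *blind* for $Z\subseteq\{0,1\}^\Omega$ if, for every family $\Lambda$ of at most $2^N$ subcubes, there is a point $z$ such that

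$$\{w_\alpha: w\in\lambda\cap\varphi(z,\alpha)\}\subseteq\{w_\alpha: w\in\lambda\cap Z\}\quad\text{for all }\lambda\in\Lambda. \tag{1}$$

For $z\in W\subseteq\{0,1\}^\Omega$, let $s_W(z)$ be the number of coordinates whose flip moves $z$ out of $W$. We need the satisfiability coding lemma of Paturi, Pudlák and Zane [24] and recall its proof.

**Lemma 3.2.** *If $W$ is the solution set of a CNF with at most $d$ literals per clause, then $\sum_{z\in W}2^{s_W(z)/d}\le2^{|\Omega|}$.*

*Proof.* Assign the coordinates in a random order. Use the forced value if a clause has become a unit clause on the current coordinate, and a random bit otherwise. Given the order, a point $z\in W$ is produced with probability $2^{f-|\Omega|}$, where $f$ counts the forced steps on the way to $z$.

Each coordinate counted by $s_W(z)$ carries the only true literal of some clause. It comes last in this clause with probability at least $1/d$. Hence $\mathbb E f\ge s_W(z)/d$. By Jensen's inequality, $z$ is produced with probability at least $2^{s_W(z)/d-|\Omega|}$. These probabilities sum to at most 1. $\square$

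The first half of the next proof is a variant, for pointers, of the block unpredictability lemma of Göös, Riazanov, Sofronova and Sokolov [14], which builds on [21, 30].

**Lemma 3.3.** *If $|Z|\ge2^{|\Omega|-N}$, then at least half of all pointers are blind for $Z$.*

*Proof.* Let $Z^*\supseteq Z$ be the solution set of all clauses with at most $d$ literals that are valid for $Z$. If a subcube with at most $d$ fixed coordinates meets $Z^*$, then it meets $Z$.

Choose $z\in Z$ and $\alpha$ uniformly and independently. For $0\le e\le N$, let $W_e$ be the set of points that stay in $Z^*$ under all changes of the coordinates $(1,\alpha_1),\dots,(e,\alpha_e)$. Deleting the literals of these coordinates from the clauses of $Z^*$ yields a CNF for $W_e$, so Lemma 3.2 applies to $W_e$.

Fix $\alpha_1,\dots,\alpha_{e-1}$. Put $f(z):=s_{W_{e-1}}(z)$ for $z\in W_{e-1}$, and $f(z):=0$ otherwise. Then

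$$\mathbb E\,2^{f(z)/d}\le\frac{2^{|\Omega|}+|Z|}{|Z|}\le2^{N+1},$$

and therefore $\mathbb E f(z)\le d(N+1)$. A point of $W_{e-1}$ lies outside $W_e$ exactly if flipping $(e,\alpha_e)$ moves it out of $W_{e-1}$. Since $\alpha_e$ is uniform in $[M]$, we get $\Pr[z\in W_{e-1}\setminus W_e]\le d(N+1)/M$. Summing over $e$ gives

$$\Pr[\varphi(z,\alpha)\not\subseteq Z^*]=\Pr[z\notin W_N]\le\tfrac14 .$$

By Markov's inequality, at least half of the pointers satisfy $\Pr_z[\varphi(z,\alpha)\not\subseteq Z^*]\le\frac12$. We show that each such $\alpha$ is blind.

Let $\Lambda$ be given. Call $\lambda\in\Lambda$ *wide* if it fixes at least $2N+2$ coordinates that $\alpha$ does not select. By the density of $Z$, a wide subcube meets $\varphi(z,\alpha)$ with probability at most $2^N\cdot2^{-2N-2}$. So the probability that some wide member does is at most $\frac14$. Hence there is a point $z$ for which $\varphi(z,\alpha)$ lies in $Z^*$ and meets no wide member.

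Let $\lambda\in\Lambda$ and $w\in\lambda\cap\varphi(z,\alpha)$. The subcube $\{w'\in\lambda:w'_\alpha=w_\alpha\}$ fixes at most $(2N+1)+N=d$ coordinates and contains $w\in Z^*$. It therefore meets $Z$, which proves (1). $\square$

### 3.2 The Instances

Let $H$ be a connected simple cubic graph with edge set $[N]$. A *Tseitin formula* $T$ on $H$ has one variable per edge. At each node, it prescribes the parity of the three incident variables by four clauses. The prescribed parities have an odd sum, so $T$ is unsatisfiable.

We take $H$ from a family of expanders. Then every resolution refutation of $T$ has $2^{\Omega(N)}$ steps [31, 4]. It is known that symmetry reasoning can shorten the refutations of such parity formulas, see [11, 29].

Fix $\kappa\ge1$. Let $s$ be the least positive integer with $2^s\ge4n^\kappa$, where $n:=2(NM+s)$. Then $s\ge3$, $n=\Theta(N^4)$ and $2^s=O(n^\kappa)$. We use Boolean variables $u_{e,j}$ for $(e,j)\in\Omega$ and *selector* variables $y_1,\dots,y_s$. They receive the distinct costs $1,\dots,n/2$, where $y_1$ has cost 1.

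For $t\in\{0,1\}^s$, let $D_t$ be the clause that is false exactly if $y=t$. Given a pointer $\alpha^t$ for each $t\ne0$, the formula $\Phi$ consists of

$$D_0\qquad\text{and}\qquad D_t\vee C[\alpha^t]\quad\text{for all } t\ne0,\ C\in T.$$

Here $C[\alpha]$ arises from $C$ by replacing each edge variable $e$ by $u_{e,\alpha_e}$. This is the index construction of Raz and McKenzie [27], restricted to a short list of pointers.

The pointers with $t_1=1$ will be chosen at random. The $2^{s-1}-1\ge2NM$ pointers with $t_1=0$ are chosen to include all *basic* pointers. These are the pointers that equal some $b\in\{1,2\}$ on all edges but at most one.

The instance $\mathrm{SC}(\Phi)$ has $n$ columns and $O(n^{\kappa+1})$ rows. Its optimal value is $K+1$, because $\Phi$ is unsatisfiable and the two literals of $y_1$ together cover all clauses.

An edge set is *even* if every node has even degree in it. Let $\Gamma$ consist of the permutations that, for some even set $E$, negate $u_{e,j}$ for all $e\in E$ and $j\in[M]$. This group does not depend on the pointers, and $|\Gamma|\le2^N$.

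**Lemma 3.4.** *The symmetry group of $\mathrm{SC}(\Phi)$ is $\Gamma$, and the instance has an orbital branching tree with $O(N2^s)$ nodes.*

*Proof.* The elements of $\Gamma$ preserve all parity constraints, so they are symmetries. Conversely, since the costs are distinct, a symmetry can only negate variables. It negates no selector, because $D_0$ is the only row with $s$ columns. Hence, for each $t\ne0$ and each node of $H$, it permutes the four corresponding clauses. So the edges $e$ for which it negates $u_{e,\alpha^t_e}$ form an even set.

Two even sets cannot differ in exactly one edge. Compare the constant pointer 1 with the pointer that differs from it only by $\alpha_e=j$. It follows that $u_{e,j}$ is negated if and only if $u_{e,1}$ is. Thus the symmetry lies in $\Gamma$.

For the tree, first branch on $y_1,\dots,y_s$, which does not reduce the group. The node $y=0$ is closed. At a node $y=t\ne0$, branch successively on the columns $u_{e,\alpha^t_e}$ for the edges $e$ outside a spanning tree of $H$. The fundamental cycle of $e$ gives a symmetry that fixes all earlier branching columns and negates this one. Therefore, each second child violates a pair row.

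In the remaining node, all non-tree edges have values. Unit propagation, starting at the leaves of the spanning tree, determines the other edges and must reach a conflict. This node is closed by Lemma 2.2(a). $\square$

Presolving can create new symmetries, so we have to control the later rounds as well.

**Lemma 3.5.** *For every choice of leaders, the first round of SST-presolving on $\mathrm{SC}(\Phi)$ only removes the leaders and the rows that contain them. The result has trivial symmetry, and later rounds do not change it.*

*Proof.* A column $\tau$ whose pair row is present cannot be merged with any $\sigma\ne\tau$, since $\{\sigma,\bar\tau\}$ contains no row. So the first round merges nothing. The only follower of a leader $\ell$ is $\bar\ell$. Hence fixation fixes exactly the leaders, and all added rows are covered. For each edge $e$, at most one of the variables $u_{e,j}$ carries a leader, because stabilizing one of them stabilizes all.

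In the second round, only two former followers $\sigma\ne\tau$ could be merged. Let $\tau$ be a literal of $u_{e,j}$, let $v$ be an end of $e$, and let $e'$ be another edge at $v$. Choose $b\in\{1,2\}$ such that $u_{e',b}$ carries no leader. Choose $t$ such that $\alpha^t$ equals $j$ on $e$ and $b$ elsewhere.

Some clause $\rho$ for $t$ and $v$ contains $\tau$ and no leader. Indeed, we can take a non-leader literal for the third edge and adjust the parity with $e'$. Now replace $\tau$ by $\sigma$ in $\rho$. The resulting set contains neither $D_0$ nor a pair row. Any other row inside it would belong to $t$ and use two edges at $v$. It would thus be a clause of $v$, so $\sigma$ would be a literal of $u_{e,j}$. This is impossible, as $\bar\tau$ has been removed. Hence nothing is merged.

A symmetry of the reduced instance can only negate variables without a leader, and again it negates no selector. Consider $t\ne0$ and a node $v$. Either all three of the corresponding variables carry leaders, or one of their four clauses survives. In both cases, an even number of the three variables is negated. As in Lemma 3.4, the symmetry extends to an element of $\Gamma$. This element fixes all leaders, so it is the identity. Finally, no row is a singleton, so no further fixation applies. $\square$

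### 3.3 The Separation

**Theorem 3.6.** *Let $\kappa\ge1$. For infinitely many $n$ there is a group $\Gamma\le\mathcal S_n$ with the following property. For every family $\mathcal R$ of at most $2^{n^\kappa}$ representative sets for $\Gamma$, there is a set cover instance with $n$ columns, $O(n^{\kappa+1})$ rows, costs at most $n$ and symmetry group exactly $\Gamma$ such that:*

*(a) orbital branching proves optimality with $O(n^{\kappa+1})$ nodes;*

*(b) for every $R\in\mathcal R$, every $R$-proof of optimality has size $2^{\Omega(n^{1/4})}$;*

*(c) after any number of rounds of SST-presolving with any leaders, every plain proof of optimality has size $2^{\Omega(n^{1/4})}$.*

*Proof.* We use $\mathrm{SC}(\Phi)$. Then (a) holds by Lemma 3.4, whatever the remaining pointers are.

For each set $L$ of leaders that the SST algorithm can produce for $\Gamma$, let $R_L$ be the set of truth assignments that make all of $L$ true. It meets every orbit of truth assignments, since we can correct the leaders one after another. Add these at most $2^n$ sets to $\mathcal R$. By Lemma 3.5, a plain proof for a presolved instance is an $R_L$-proof for the original one, if the coordinates in $L$ are left free. So it suffices to prove (b) for the enlarged family. It has fewer than $2^{2n^\kappa}$ members, and each of them meets every orbit of truth assignments.

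Let $\iota_t:\{0,1\}^\Omega\to\{0,1\}^n$ map $z$ to the truth assignment $u=z$, $y=t$. For $R\in\mathcal R$, put $Z_{R,t}:=\iota_t^{-1}(R)$. The image of $\iota_t$ is a union of orbits of size at most $2^N$. Hence $|Z_{R,t}|\ge2^{|\Omega|-N}$.

Choose the $2^{s-1}\ge2n^\kappa$ pointers with $t_1=1$ uniformly and independently. By Lemma 3.3, for fixed $R$, the probability that no $\alpha^t$ is blind for $Z_{R,t}$ is at most $2^{-2n^\kappa}$. By the union bound, we can fix the pointers so that every $R\in\mathcal R$ has some $t\ne0$ for which $\alpha^t$ is blind for $Z_{R,t}$.

Consider $R\in\mathcal R$ and such a $t$, and write $\alpha:=\alpha^t$. Take an $R$-proof of size $S$, where we may assume $S\le2^N$. The preimages of its members under $\iota_t$ are subcubes. Let $z$ be the point that Definition 3.1 provides for these preimages. Replace each member $\lambda$ by the subcube

$$\lambda':=\{w_\alpha:w\in\iota_t^{-1}(\lambda)\cap\varphi(z,\alpha)\}\subseteq\{0,1\}^N.$$

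The new sequence ends with $\{0,1\}^N$, and containments in unions are preserved.

We claim that $\operatorname{conv}(\lambda')\cap P(T)=\emptyset$ whenever $\lambda$ is $R$-closed. Assume that $\xi\in P(T)$ is a convex combination of points of $\lambda'$. By (1), each of these points equals $w_\alpha$ for some $w$ with $\iota_t(w)\in R\cap\lambda$. Let $x$ be the same convex combination of the points $\iota_t(w)$.

Then $x$ has cost $K$ and satisfies the pair rows. It satisfies every row that contains $D_{t'}$ with $t'\ne t$, including $D_0$, because its selector is $t$. It satisfies the rows $D_t\vee C[\alpha]$, because its selected entries form $\xi$. Thus $x\in\operatorname{conv}(R\cap\lambda)\cap Q$, a contradiction.

By Lemma 2.2(b), $T$ has a resolution refutation with at most $NS$ steps. Hence $S\ge2^{\Omega(N)}=2^{\Omega(n^{1/4})}$. $\square$

**Remark 3.7.** A method that sees only the group corresponds to $|\mathcal R|=1$. Larger families cover methods that are tuned to the instance. A linear inequality can cut out at most $2^{n^2}$ different subsets of $\{0,1\}^n$ for $n\ge2$ [22]. So for $\kappa\ge4$, one family can contain the sets of lexicographically maximal points for all $n!$ orders, together with all representative sets defined by at most $n^{\kappa-3}$ inequalities with arbitrary coefficients.

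Some bound on the number of inequalities is necessary. For each $t\ne0$ and each column $\ell=u_{e,\alpha^t_e}$ that is branched on below $y=t$ in Lemma 3.4, add the linear inequality $x_{\bar\ell}-x_\ell\le\sum_i|x_{y_i}-t_i|$. These $O(n^{\kappa+1})$ inequalities define a representative set, and with them ordinary branching reproduces the orbital branching tree. Thus, up to a factor $O(n^4)$ whose exponent does not depend on $\kappa$, a successful static system must be as long as this tree.

### 3.4 Lexicographic Orders and General Disjunctions

For lexicographic methods, a simpler argument works for every group and for stronger solvers. In this subsection we consider general binary programs with their formulation symmetries.

**Proposition 3.8.** *Let $P$ be an infeasible linear system in $p$ binary variables that has an orbital branching tree with $S$ nodes. There is an infeasible binary program $P'$, of size polynomial in that of $P$, that has an orbital branching tree with $O(pS)$ nodes. Moreover, for every variable order, $P'$ reduces to $P$ on some subcube all of whose points are lexicographically maximal in their orbits.*

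*Proof.* Take $p$ blocks $x^1,\dots,x^p\in\{0,1\}^p$ and binary variables $y_0,\dots,y_p$ with $y_1+\dots+y_p=1$. Using one large constant, require that $x^j$ satisfies $P$ if $y_j=1$. Add $x^j_i-x^1_i\le y_0$ for all $i$ and all $j>1$. Give each block and each $y_j$ its own objective coefficient. The symmetries of $P'$ are then those of $P$, applied to all blocks at once. Branching on $y_1,\dots,y_p$ and copying the given tree yields $O(pS)$ nodes.

Now scan the variables in the given order and maintain a subgroup $\Delta$, initially the whole group. Suppose that we reach $x^j_i$, that block $j$ is unassigned and that $\Delta$ moves $i$. Then we assign the $i$th unit vector to block $j$ and replace $\Delta$ by its stabilizer of $i$. This happens at most $p-1$ times. So some block $j^*$ stays unassigned, and the final group $\Delta$ is trivial.

Let $x$ extend this assignment, and let $\gamma$ be a non-trivial symmetry. Before the position at which $\gamma$ leaves $\Delta$, each variable is either fixed by $\gamma$ or lies in a block whose assigned vector $\gamma$ preserves. At that position, $x$ has a 1 and $\gamma(x)$ has a 0. Hence $x$ is lexicographically maximal. To obtain the subcube, set $y_0=y_{j^*}=1$, leave block $j^*$ free and set all other unassigned variables to 0. $\square$

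As an application, let $P$ state that a graph $z$ on $r$ nodes has a $k$-clique $q$ and a $(k-1)$-coloring $h$:

$$\sum_v q_v=k,\qquad q_u+q_v\le1+z_{uv},\qquad \sum_i h_{v,i}=1,\qquad h_{u,i}+h_{v,i}\le2-z_{uv}.$$

Orbital branching on $q_1,\dots,q_k,h_{1,1},\dots,h_{k-1,k-1}$ needs $O(k)$ nodes, because every second child and the last node have infeasible LPs. For suitable $k$, every branch-and-bound tree for $P$ with general disjunctions has size $2^{r^{\Omega(1)}}$ [13]. Trees restrict to subcubes. So the same lower bound holds for $P'$, even after adding the convex hull of the lexicographically maximal points for the best order.

## 4 Limits of Polynomial-Time Presolving

A *presolver* is any polynomial-time algorithm that maps a set cover instance and $K$ to a mixed-binary linear system that is feasible if and only if there is a cover of cost at most $K$. We bound the power of presolvers by relating symmetry handling to the extended Frege system [9].

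Let $F$ be a 3-CNF in $v_1,\dots,v_m$ without empty clauses. Throughout this section, tautological clauses are omitted. A *definition* $\delta$ of $v_t$, where $t>m$, is an equivalence $v_t\leftrightarrow(l\wedge l')$ with literals $l,l'$ of earlier variables. Its clauses are $\bar v_t\vee l$, $\bar v_t\vee l'$ and $v_t\vee\bar l\vee\bar l'$.

A *narrow refutation* of $F$ consists of one definition for each of $v_{m+1},\dots,v_{N'}$ and a resolution refutation of $F$ and their clauses, with at most $w$ literals per clause. Here $w$ is an absolute constant, chosen so that every extended Frege refutation yields a narrow one with polynomially many variables.

The standard translation [9] provides such a constant. One writes the proof over $\{\neg,\wedge\}$, defines a variable for each conjunction that occurs in it, and derives one unit clause per line. Each inference depends on a bounded number of definitions and earlier lines. So resolution can carry it out on a bounded number of variables.

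Given $F$ and $N$, we define a formula $\Psi$ with three kinds of variables:

- $p_i$ for $i\in[m]$;
- $g_{\delta,a}$ for every possible definition $\delta$ of one of $v_{m+1},\dots,v_N$;
- $z_{C,a}$ for every clause $C$ over $v_1,\dots,v_N$ with at most $w$ literals.

Here $a\in\{0,1\}^N$, but $g_{\delta,a}$ depends only on the entries of $a$ at the variables of $l$ and $l'$, and $z_{C,a}$ only on those at the variables of $C$. Write $[u=b]$ for the literal stating that $u$ has value $b$. For every $a$, the formula $\Psi$ contains the clauses

$$\bigwedge_{v_i\text{ occurs in }C}[p_i=a_i]\to z_{C,a}\qquad\text{for }C\in F, \tag{2}$$

$$[g_{\delta,a}=a_t]\to z_{C,a}\qquad\text{if }\delta\text{ defines }v_t\text{ and }C\text{ is a clause of }\delta, \tag{3}$$

$$z_{C,a}\wedge z_{D,a}\to z_{E,a}\qquad\text{if }E\text{ is a resolvent of }C\text{ and }D. \tag{4}$$

It also contains the unit clause $\bar z_\emptyset$. Each clause depends on boundedly many entries of $a$, so $\Psi$ can be constructed in polynomial time.

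**Theorem 4.1.** *Given a 3-CNF $F$ and a number $S$ in unary, one can construct in polynomial time a set cover instance with unit costs and $n$ columns, and a number $K$, such that:*

*(a) if $F$ is satisfiable, there is a cover of cost $K$;*

*(b) if $F$ has an extended Frege refutation of size at most $S$, the optimal value is $K+1$, orbital branching proves this with at most $n+1$ nodes, and one round of SST-presolving with suitable leaders closes the root.*

*Proof.* Take $\mathrm{SC}(\Psi)$, where $N$ is the polynomial bound on the number of variables of the narrow refutation.

(a) Let $p$ be a satisfying assignment of $F$. Give $g_{\delta,a}$ the value of $l\wedge l'$ under $a$, and give $z_{C,a}$ the value of $C$ under $a$. This satisfies $\Psi$.

(b) For $t\in[N]$, let $\gamma_t$ flip the $t$th entry in every index $a$. In addition, let it negate $p_t$ if $t\le m$, and negate all $g_{\delta,a}$ for which $\delta$ defines $v_t$. It maps each clause (2)–(4) for $a$ to the corresponding clause for the flipped vector. Hence it is a symmetry.

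Take a narrow refutation with definitions $\delta_{m+1},\dots,\delta_{N'}$, where $N'\le N$. Put $\ell_t:=[p_t=0]$ for $t\le m$ and $\ell_t:=[g_{\delta_t,0}=0]$ for $m<t\le N'$. Definitions refer only to earlier variables. So $\gamma_t$ fixes $\ell_1,\dots,\ell_{t-1}$ and maps $\ell_t$ to $\bar\ell_t$.

If all $\ell_t$ are true, unit propagation through (2)–(4) derives $z_{C,0}$ for every clause $C$ of the refutation, and finally $z_\emptyset$. By Lemma 2.2(a), no point of $Q$ has $x_{\ell_t}=1$ for all $t$.

Apply orbital branching to $\ell_1,\dots,\ell_{N'}$. Each second child violates a pair row, and the remaining node is closed. The tree has $2N'+1\le n+1$ nodes. A cover of cost $K+1$ consists of $\bar z_\emptyset$ and all positive literals.

For presolving, we first check that nothing is merged. Merging $\sigma\ne\tau$ requires that both $\{\sigma,\bar\tau\}$ and $\{\bar\sigma,\tau\}$ contain a row. Neither set is a pair row. So each would contain $\bar z_\emptyset$, or consist of a $p$- or $g$-literal and a positive literal $z_{C,a}$ with $C\ne\emptyset$. This is impossible, since the two sets are negations of each other.

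Now start the SST algorithm with $\ell_1,\dots,\ell_{N'}$. Then $\bar\ell_t$ is a follower of $\ell_t$, so fixation sets all these leaders to 1. This closes the root. $\square$

Theorem 4.1 is an effective simulation in the spirit of Pitassi and Santhanam [26]. Buss and Thapen [8] obtained such a simulation for the addition of blocked clauses without new variables. The use of cryptographic assumptions below goes back to [18, 7].

**Corollary 4.2.** *Suppose that some presolver maps every instance with the properties in Theorem 4.1(b) to a system that has a variable branching tree with $2^{n^{o(1)}}$ leaves, each with an infeasible LP. Then, for every $\varepsilon>0$, Blum integers with $k$ bits can be factored in randomized time $2^{O(k^\varepsilon)}$.*

*Proof.* We use the tree search of Beame and Pitassi [3], see [12] for branch-and-bound. Procedure $A_r$ accepts if the current LP is infeasible. Otherwise, if $r>0$, it calls $A_{r-1}$ for each fixing of a single free binary variable. If one call accepts, it fixes this variable to the opposite value and starts over. In all other cases it rejects.

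This procedure accepts only infeasible systems and solves $(b+1)^{O(r)}$ LPs, where $b$ is the number of binary variables. By induction, it accepts whenever a tree with at most $2^r$ leaves exists. Indeed, one subtree of the root has at most $2^{r-1}$ leaves, and fixing variables does not enlarge a tree.

Apply Theorem 4.1, then the presolver, and then $A_r$ with $r=\lceil n^\eta\rceil$ for a small $\eta>0$. This distinguishes satisfiable formulas from formulas with extended Frege refutations of size at most $S$. For any given $\varepsilon>0$ and small enough $\eta$, it takes time $2^{O((S+|F|)^\varepsilon)}$.

For $k$-bit integers $P,g,X,Y$, an index $i$ and $\beta\in\{0,1\}$, let the 3-CNF $F_\beta$ express the following: there are $a,b$ with $X\equiv g^a$ and $Y\equiv g^b\pmod P$ such that bit $i$ of $g^{ab}\bmod P$ is $\beta$. Bonet, Pitassi and Raz [7] show that, for a polynomial-time encoding on disjoint variables, $F_0\wedge F_1$ has extended Frege refutations of polynomial size.

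If $X$ and $Y$ are powers of $g$, one of the two formulas is satisfiable. Substituting a solution of it gives a short refutation of the other. So we can compute every bit of $g^{ab}\bmod P$. For Blum integers $P$, factoring reduces to this task in randomized polynomial time [5]. $\square$

The corollary also applies to SST-presolving itself. Under the same assumption on factoring, no polynomial-time implementation comes within a factor $2^{n^{o(1)}}$ of the tree size attained by the best leaders.

## 5 Lower Bounds for Dynamic Symmetry Handling

Call a point of $\{0,1\}^n$ *invariant* if variables with equal objective coefficients have equal values. Orbital branching, orbital fixing, isomorphism pruning and lexicographic constraints discard a point only in favor of a different image under an objective-preserving permutation. This remains true if symmetries are recomputed at every node.

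Such methods never discard an invariant point. The branching decisions of their trees therefore form an $R$-proof, where the set $R$ of points that are not discarded contains all invariant points. Our lower bounds use disjoint composition, as in [12].

### 5.1 The Set Cover Problem

**Theorem 5.1.** *For every $k$ there is a set cover instance with $n=4k$ columns on which one round of SST-presolving closes the root, for every choice of leaders. If $R$ contains all invariant points, every $R$-proof of optimality for the original instance has size at least $2^{n/4}$.*

*Proof.* We use $k$ disjoint components. Component $i$ has columns $u,u',y,v$ and rows

$$\{u,y\},\qquad\{u',y\},\qquad\{u,u',v\}.$$

With $a:=2k+2i$ and $b:=2i$, the costs are $c_u=c_{u'}=a$, $c_y=2a-b$ and $c_v=b$. The only equal costs in the instance are those of $u$ and $u'$ within a component. The component has the two optimal covers $\{u,u'\}$ and $\{y,v\}$, of cost $2a$. So the instance has $2^k$ optimal solutions, and all of them are invariant.

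Nothing is merged. For the pair $u,u'$, the row $\{u,u',v\}$ would become $\{u,v\}$, which contains no row. For any other pair, one of the two replacements in a two-element row, or the replacement of $v$ in $\{u,u',v\}$, yields a set that contains no row.

The group is generated by the transpositions $(u\ u')$. Say that $u$ is the leader. Addition creates the row $\{u,v\}$. The multipliers $b$, $a-b$ and $a$ for the rows $\{u,v\}$, $\{u,y\}$ and $\{u',y\}$ are dual feasible with value $2a$. Hence the root is closed.

In an $R$-proof, every point of the cube lies in an $R$-closed member. Assume that such a member $\lambda$ contains two optimal solutions. They differ in all four coordinates of some component, so these coordinates are free in $\lambda$.

Take one of the solutions and replace $(u,u',y,v)$ in this component by $(1,1,0,0)$ and by $(0,0,1,0)$. Both resulting points are invariant and lie in $\lambda$. Their midpoint satisfies all rows, and its cost is $b/2\ge1$ below the optimum. This contradicts that $\lambda$ is $R$-closed. So there are at least $2^k$ members. $\square$

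The gain comes from preserving the problem structure. The SST-cut $x_u\ge x_{u'}$ only yields $2x_u+x_v\ge1$, and keeping the set cover form strengthens this to $x_u+x_v\ge1$.

### 5.2 The Stable Set Problem

For stable sets, presolving merges nodes with equal neighborhoods and deletes followers that are adjacent to their leader. It joins each remaining follower to the neighbors of its leader [16, Lemma 4.1]. Here, $Q$ consists of the points that satisfy all clique inequalities and exceed the optimal weight by at least 1.

**Proposition 5.2.** *For every $k$ there is a weighted graph with $9k$ nodes on which one round of SST-presolving closes the root, for every choice of leaders. If $R$ contains all invariant points, every $R$-proof for the original graph has size at least $(3/2)^k$.*

*Proof.* Each of the $k$ components consists of a cycle $h_0,\dots,h_5$ and nodes $y_0,y_1,y_2$, where $y_r$ is adjacent to $h_r$ and $h_{r+3}$. The nodes $h_r$ and $h_{r+3}$ have weight $a_r$, and $y_r$ has weight $2a_r-2$. The $3k$ numbers $a_r\ge3$ are odd and distinct. With $A:=a_0+a_1+a_2$, the three stable sets

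$$S_r:=\{h_r,h_{r+3}\}\cup\{y_{r'}:r'\ne r\}$$

are invariant and have weight $2A-4$.

No two nodes have equal neighborhoods, and the group is generated by the half-turns of the cycles. After relabeling, the leader of a component is $h_0$. Addition then creates the triangle $\{h_1,h_2,h_3\}$. Give this triangle the multiplier 2. Give an edge between $y_r$ and the cycle the multiplier $a_r-2$ if it meets the triangle, and $a_r$ otherwise. This is dual feasible with value $2A-4$. So the root is closed. Since presolving preserves the optimal value, the sets $S_r$ are optimal.

The original graph has no triangles. Hence the vector with all entries $\frac12$ is LP-feasible on a component. It has weight $2A-3$ and is the midpoint of the invariant all-zero and all-one vectors. Therefore, an $R$-closed subcube that contains a combination of the sets $S_r$ cannot leave a whole component free.

Every node lies in some, but not all, of $S_0,S_1,S_2$. So such a subcube admits at most two of these sets per component, and it contains at most $2^k$ of the $3^k$ combinations. $\square$

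## 6 Conclusions

For LP-based variable branching, the question of Jäger and Pfetsch has a two-sided answer. Structure-preserving presolving can be exponentially stronger than all methods that only discard symmetric copies. Orbital branching can be exponentially stronger than presolving with the best leaders, and than every member of a prescribed family of $2^{\mathrm{poly}(n)}$ representative sets. The second effect does not come from the difficulty of describing representatives. It arises because a dynamic method can use the same symmetry differently in each branch.

Our instances are constructed for the purpose, and those of Theorem 3.6 are obtained by a random choice. The small trees of Section 4 are themselves hard to find under the factoring assumption. Cutting planes are covered only for lexicographic methods, and cuts for the individual components would solve the instances of Section 5. It remains open whether Theorem 3.6 extends to general disjunctions and whether its exponent $1/4$ can be raised to 1.

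## References

[1] Anders, M., Brenner, S., Rattan, G.: The complexity of symmetry breaking beyond lex-leader. arXiv:2407.04419 (2024)

[2] Anders, M., Codel, C., Heule, M.J.H.: Simplify, order, break, repeat. In: SAT 2026, *LIPIcs*, vol. 377, pp. 4:1–4:19 (2026)

[3] Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: FOCS 1996, pp. 274–282 (1996)

[4] Ben-Sasson, E., Wigderson, A.: Short proofs are narrow – resolution made simple. *Journal of the ACM* **48**(2), 149–169 (2001)

[5] Biham, E., Boneh, D., Reingold, O.: Breaking generalized Diffie-Hellman modulo a composite is no easier than factoring. *Information Processing Letters* **70**(2), 83–87 (1999)

[6] Blair, C.E., Jeroslow, R.G., Lowe, J.K.: Some results and experiments in programming techniques for propositional logic. *Computers & Operations Research* **13**(5), 633–645 (1986)

[7] Bonet, M.L., Pitassi, T., Raz, R.: On interpolation and automatization for Frege systems. *SIAM Journal on Computing* **29**(6), 1939–1967 (2000)

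[8] Buss, S., Thapen, N.: DRAT and propagation redundancy proofs without new variables. *Logical Methods in Computer Science* **17**(2) (2021)

[9] Cook, S.A., Reckhow, R.A.: The relative efficiency of propositional proof systems. *Journal of Symbolic Logic* **44**(1), 36–50 (1979)

[10] Friedman, E.J.: Fundamental domains for integer programs with symmetries. In: *LNCS*, vol. 4616, pp. 146–153 (2007)

[11] Gaevoy, N.: The power of small symmetries. arXiv:2606.25895 (2026)

[12] Gläser, M., Pfetsch, M.E.: On computing small variable disjunction branch-and-bound trees. *Mathematical Programming* **206**, 145–173 (2024)

[13] Gläser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In: SODA 2024 (2024)

[14] Göös, M., Riazanov, A., Sofronova, A., Sokolov, D.: Top-down lower bounds for depth-four circuits. In: FOCS 2023. arXiv:2304.02555

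[15] Hojny, C., Pfetsch, M.E.: Polytopes associated with symmetry handling. *Mathematical Programming* **175**, 197–240 (2019)

[16] Jäger, A., Pfetsch, M.E.: Symmetry presolving for mixed-integer programs: Binary structure preservation and relations to orbital branching. Preprint (2026)

[17] Kaibel, V., Pfetsch, M.E.: Packing and partitioning orbitopes. *Mathematical Programming* **114**(1), 1–36 (2008)

[18] Krajíček, J., Pudlák, P.: Some consequences of cryptographical conjectures for $S^1_2$ and EF. *Information and Computation* **140**(1), 82–94 (1998)

[19] Liberti, L., Ostrowski, J.: Stabilizer-based symmetry breaking constraints for mathematical programs. *Journal of Global Optimization* **60**, 183–194 (2014)

[20] Margot, F.: Pruning by isomorphism in branch-and-cut. *Mathematical Programming* **94**(1), 71–90 (2002)

[21] Meir, O., Wigderson, A.: Prediction from partial information and hindsight, with application to circuit lower bounds. *Computational Complexity* **28**, 145–183 (2019)

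[22] Muroga, S.: *Threshold Logic and Its Applications*. Wiley (1971)

[23] Ostrowski, J., Linderoth, J., Rossi, F., Smriglio, S.: Orbital branching. *Mathematical Programming* **126**(1), 147–178 (2011)

[24] Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science* (1999)

[25] Pfetsch, M.E., Rehn, T.: A computational comparison of symmetry handling methods for mixed integer programs. *Mathematical Programming Computation* **11**(1), 37–93 (2019)

[26] Pitassi, T., Santhanam, R.: Effectively polynomial simulations. In: Innovations in Computer Science, pp. 370–382 (2010)

[27] Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. *Combinatorica* **19**(3), 403–435 (1999)

[28] Salvagnin, D.: Symmetry breaking inequalities from the Schreier-Sims table. In: CPAIOR 2018, pp. 521–529 (2018)

[29] Schweitzer, P., Seebach, C.: Resolution with symmetry rule applied to linear equations. arXiv:2101.05142 (2021)

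[30] Smal, A., Talebanfard, N.: Prediction from partial information and hindsight, an alternative proof. *Information Processing Letters* **136**, 102–104 (2018)

[31] Urquhart, A.: Hard examples for resolution. *Journal of the ACM* **34**(1), 209–219 (1987)

[32] Walsh, T.: Breaking value symmetry. In: CP 2007. arXiv:0903.1146
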